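# A FULLY POLYNOMIAL APPROXIMATION SCHEME FOR GLOBALLY ROBUST STACKELBERG MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leader in a Stackelberg Markov game would like to commit to the policy that performs best against the most damaging near-optimal follower. Recent work in bilevel reinforcement learning replaces this goal by a local surrogate. Its pure-response version has no fully polynomial approximation scheme even in matrix games, unless P = NP. We show that the global problem becomes tractable when the follower may randomize and the leader may use memory. Our algorithm returns an $\epsilon$-optimal commitment against all $\delta$-optimal policies of an entropy-regularized follower. Its running time is polynomial in the input length, the effective horizon and $1/\epsilon$, even when $\delta$ and the temperature are exponentially small. The key structural fact is that the leader can withdraw any fraction of the follower's surplus at a proportional cost. We extend the scheme to unknown dynamics and, for unregularized followers, to simultaneous moves and private information. Memory is essential: among stationary policies, every nontrivial constant approximation is NP-hard.

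## 1 INTRODUCTION

A leader who commits to a policy usually has only an approximate model of the response. Bilevel reinforcement learning describes that response as the optimum of an entropy-regularized objective and improves the leader by local steps (Thoma et al., 2024; Shen et al., 2025; Yang et al., 2025; Kudo et al., 2026). An actual follower may fall short of this optimum by some amount $\delta$, in a way that is very costly to the leader. The natural objective is therefore the leader's worst return over all $\delta$-optimal follower policies.

Anonymous (2026) approach this objective by tilting the nominal response against the leader, one state and action at a time. As a reference for their experiments, they solve by hand a stochastic version of the robust Stackelberg equilibrium of Gan et al. (2025) in a three-state game. They list the global, self-consistent problem as a limitation. That problem looks difficult. The adversary's feasible set moves with the leader's policy, its budget couples all states and times, and the outer objective is nonconcave. **Can a globally optimal commitment against the globally worst near-optimal follower be approximated efficiently?**

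We prove that it can. The stochastic version of robustness has a structure that the pure version lacks: after one multiplier is fixed, the robust value is a difference of two ordinary optimal values. A continuation policy is therefore summarized by a point in the plane. The attainable points form a possibly nonconvex set that can be exponentially long compared with the accuracy required. We show that this set has an approximation of polynomial size, because small relative changes in the follower's surplus are always cheap. The result is a fully polynomial-time approximation scheme (FPTAS) that allows different discount factors for the two players. At $\delta=0$, it also gives a global guarantee for the nominal entropy-regularized problem.

## 2 RELATED WORK

**Bilevel reinforcement learning.** The methods cited above optimize a parametric leader locally. Chen et al. (2023) study the statistical cost of learning quantal Stackelberg equilibria. Our timing of moves, follower objective and robustness criterion are those of Anonymous (2026). Their leader is stationary, while ours may depend on the history.

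**Approximately optimal followers.** For pure $\delta$-optimal responses in matrix games, Gan et al. (2025) give a quasi-polynomial scheme and rule out an FPTAS unless P = NP. Yang & Zhang (2024) and Bacchiocchi et al. (2025) study related one-shot problems in persuasion and contract design. Lin & Chen (2024) bound the one-shot value against randomized approximate responses, but leave computation aside. Li et al. (2026) use penalization to study a pessimistic leader in continuous time.

**Dynamic programming over value sets.** Recursions over continuation values go back to Abreu et al. (1990). Letchford et al. (2012), Zhang et al. (2023) and Dibangoye et al. (2025) develop dynamic programs for commitment in stochastic games. The closest algorithmic results are the FPTAS of Bošanský et al. (2017) for turn-based trees and the schemes of Bernasconi et al. (2023) and Gan et al. (2023) for Markov models with communication. These works resolve the follower's indifference in the leader's favor. Gan et al. (2022) show that stationary policies are inapproximable in sequential persuasion.

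**Relation to the present work.** Lagrangian duality for a fixed constrained MDP is classical (Altman, 1999). We use it to obtain a two-dimensional state for optimizing the leader. Optimistic schemes can replace every unused follower action by a punishment, and schemes with communication can use convexity. Neither simplification is available for a Boltzmann follower without signals, and our surplus-withdrawal theorem takes their place. **To our knowledge, this is the first polynomial-time global guarantee for commitment in Markov games against adversarial $\delta$-optimal followers.**

## 3 PROBLEM FORMULATION

### 3.1 STACKELBERG MARKOV GAMES WITH MEMORY

Let
$$\mathcal G=(\mathcal S,\mathcal A_L,\mathcal A_F,P,r_L,r_F,\rho_0,\gamma_L,\gamma_F)$$
be a finite game with rational data, rewards in $[0,1]$ and $\gamma_L,\gamma_F\in(0,1)$. Play starts from $s_0\sim\rho_0$. At history $h_t=(s_0,a_0,b_0,\ldots,s_t)$, the leader draws $a_t\sim\pi(\cdot\mid h_t)$. The follower sees this action and draws $b_t\sim q(\cdot\mid h_t,a_t)$, and then $s_{t+1}\sim P(\cdot\mid s_t,a_t,b_t)$. A leader policy is *Markov* if it depends only on $(t,s_t)$, and *stationary* if it depends only on $s_t$.

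### 3.2 NEAR-OPTIMAL FOLLOWER RESPONSES

For a temperature $\lambda\in[0,1]$, the returns are
$$J_L(\pi,q)=\mathbb E\sum_{t\ge0}\gamma_L^t\,r_L(s_t,a_t,b_t),$$
$$J_F^\lambda(\pi,q)=\mathbb E\sum_{t\ge0}\gamma_F^t\big(r_F(s_t,a_t,b_t)-\lambda\log q(b_t\mid h_t,a_t)\big).$$
Larger temperatures reduce to this range by rescaling the follower's objective. Put
$$\gamma=\max(\gamma_L,\gamma_F),\qquad H=\lceil 1/(1-\gamma)\rceil,\qquad K=H|\mathcal A_F|.$$
Then $0\le J_L\le H$ and $0\le J_F^\lambda\le K$. The follower's regret is
$$\operatorname{Reg}(\pi,q)=\max_{q'}J_F^\lambda(\pi,q')-J_F^\lambda(\pi,q).$$

For fixed $\pi$, the follower faces a discounted MDP on histories, so the maximum is attained. When $\lambda>0$, it is attained by a Boltzmann policy $p$, and telescoping the soft Bellman equation gives the standard identity
$$\operatorname{Reg}(\pi,q)=\lambda\,\mathbb E_{\pi,q}\sum_{t\ge0}\gamma_F^t\,D_{\rm KL}\big(q(\cdot\mid h_t,a_t)\,\|\,p(\cdot\mid h_t,a_t)\big).\tag{1}$$

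### 3.3 ROBUST OBJECTIVE

For $\delta\ge0$, define
$$R_\delta(\pi)=\inf\{J_L(\pi,q):\operatorname{Reg}(\pi,q)\le\delta\},\qquad \mathrm{OPT}_\delta=\sup_\pi R_\delta(\pi).$$
Both players range over all randomized, history-dependent policies. We take $\lambda,\delta$ rational and write $\|\mathcal G\|$ for the total binary length of $\mathcal G$, $\lambda$ and $\delta$.

## 4 PROPOSED APPROACH

**Theorem 4.1** (Globally robust commitment). *Suppose $\lambda+\delta>0$, and let $\epsilon\in(0,1)$. A deterministic algorithm running in time $\operatorname{poly}(\|\mathcal G\|,H,1/\epsilon)$ computes $\mathrm{OPT}_\delta$ to within $\epsilon$, together with a leader policy $\hat\pi$ such that*
$$\boxed{R_\delta(\hat\pi)\ge\mathrm{OPT}_\delta-\epsilon.}$$
*The policy needs no signals or correlation device. Its memory consists of the round index and two rational numbers, and each round is executed within the same time bound.*

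The proof is completed in Appendix A.4. The next three subsections describe its ingredients.

### 4.1 A DIFFERENCE OF TWO OPTIMAL VALUES

For $\mu\ge0$, let
$$U_\mu(\pi)=\sup_q\mu J_F^\lambda(\pi,q),\qquad V_\mu(\pi)=\sup_q\big[\mu J_F^\lambda(\pi,q)-J_L(\pi,q)\big].$$
The first is the value of the nominal follower. The second is the value of a follower who also dislikes the leader's return.

**Proposition 4.2** (Exact dual form). *For $\delta>0$ and every $\pi$,*
$$\boxed{R_\delta(\pi)=\max_{0\le\mu\le H/\delta}\{U_\mu(\pi)-V_\mu(\pi)-\mu\delta\}.}\tag{2}$$

Appendix A.1 gives the proof, which relies on the follower's ability to randomize. The maximum over $\mu$ commutes with the leader's own maximization, and $O(H/\epsilon)$ values of $\mu$ suffice.

As an illustration, take the response-sensitive benchmark of Anonymous (2026), with $\lambda=0$ and total discounted weight $C\approx38.73$. For the risky route, $U_\mu-V_\mu=C\min\{1,-1+0.1\mu\}$. For the safe route, it equals $C\min\{0.7,0.6+0.8\mu\}$. For small $\delta$, the optimal multipliers are $20$ and $1/8$. They recover the values $C-20\delta$ and $0.7C-\delta/8$ derived there.

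### 4.2 A PLANAR BELLMAN RECURSION

Fix $\mu>0$ and truncate both returns after $T$ rounds. Write $(u,v)$ for the truncated values of $(U_\mu,V_\mu)$, and call $d=u-v$ the *gap*. Let
$$\tau_t=\mu\lambda\gamma_F^t,\qquad m_\tau(x,y)=\tau\log(e^{x/\tau}+e^{y/\tau}),\qquad m_0=\max.$$
Backward induction computes $(u,v)$ from terminal pairs $(0,0)$ using four kinds of gates. Their inputs are pairs $z_i=(u_i,v_i)$.

| Gate | Output |
|---|---|
| Reward | $z_1+(\mu\gamma_F^tr_F,\ \mu\gamma_F^tr_F-\gamma_L^tr_L)$ |
| Chance | $wz_1+(1-w)z_2$, with $w$ fixed by the game |
| Leader | $wz_1+(1-w)z_2$, with $w\in[0,1]$ chosen by the leader |
| Follower | $\big(m_{\tau_t}(u_1,u_2),\ m_{\tau_t}(v_1,v_2)\big)$ |

Since $m_\tau$ is associative, these binary gates suffice. We arrange them as follows.

- Node $(t,s)$ is a chain of leader gates over the nodes $(t,s,a)$.
- Node $(t,s,a)$ is a chain of follower gates over the nodes $(t,s,a,b)$.
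- Node $(t,s,a,b)$ is a reward gate applied to a chain of chance gates over the nodes $(t+1,s')$.

The nodes $(T,s)$ are leaves, and a final chain of chance gates averages over $\rho_0$. This circuit has polynomial size and height $N=O(T(|\mathcal S|+|\mathcal A_L|+|\mathcal A_F|))$.

Let $Z_n=\{(0,0)\}$ at a leaf. At any other node $n$, let $Z_n$ be the set of outputs obtained as the inputs range independently over their own sets. A leader with memory may choose continuations after different histories independently. Hence $Z_{\rm root}$ is exactly the set of pairs of leader policies. Every $Z_n$ is compact and satisfies
$$0\le u\le\mu K,\qquad 0\le u-v\le H.\tag{3}$$
For the second bound, note that a reward gate adds $\gamma_L^tr_L$ to the gap, and every other gate returns a gap between those of its inputs.

When $\lambda>0$, the follower policy attaining $v$ is obtained from the one attaining $u$ by multiplying the probability of action $b$ by $e^{-d_b/\tau_t}$ and normalizing. Here $d_b$ is the continuation gap after $b$. This is a self-consistent counterpart of the tilt of Anonymous (2026).

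### 4.3 WITHDRAWING FOLLOWER SURPLUS

A grid on the region (3) has size proportional to $\mu$, which can be exponential in the input length. Coarser rounding is unsafe, because a tiny change in the follower's return can change its action. We instead compress the sets $Z_n$.

Let $f_n=\min\{u:(u,v)\in Z_n\}$ be the lowest value to which the leader can hold the follower at $n$. Call $u-f_n$ the follower's *surplus*.

**Theorem 4.3** (Surplus withdrawal). *Let $n$ have height $k$. For every $(u,v)\in Z_n$ and $\theta\in[0,1]$, there is $(u',v')\in Z_n$ with*
$$\boxed{u'-f_n=(1-\theta)(u-f_n),\qquad u'-v'\ge u-v-kH\theta.}$$

Appendix A.2 gives the proof. The constant $kH$ involves neither the multiplier nor the temperature. The theorem lets us fill the space between two stored points that have the same gap and nearly the same surplus in ratio. After this filling, $Z_n$ is represented by a number of line segments that is only polylogarithmic in $\mu$.

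### 4.4 HIDDEN MOVES AND UNKNOWN DYNAMICS

For an unregularized follower, the approach extends to the *communication model* of Gan et al. (2023), which we state in discounted form. A round in state $s$ proceeds as follows.

1. The leader runs a public lottery.
2. Nature draws $(o_L,o_F)$ from a given finite distribution $\nu_s$, and each player sees its own component.
3. The follower sends a message.
4. The leader draws a hidden action $a$ together with a signal.
5. The follower sees the signal and chooses $b$.

Rewards and transitions may depend on $(s,o_L,o_F,a,b)$, and everything is revealed when the round ends. The leader may use arbitrary finite lotteries, message sets and signal sets. The model includes dynamic persuasion and simultaneous-move stochastic games with signals.

**Theorem 4.4** (Robust commitment with communication). *In the communication model with $\lambda=0$ and $\delta>0$, a policy with $R_\delta(\hat\pi)\ge\mathrm{OPT}_\delta-\epsilon$ can be computed in time $\operatorname{poly}(\|\mathcal G\|,H,1/\epsilon)$.*

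Appendix A.5 gives the proof. A one-shot matrix game needs no communication, because (2) becomes
$$\mathrm{OPT}_\delta=\max_{0\le\mu\le1/\delta}\ \max_{c\in\mathcal A_F}\ \max_{x\in\Delta(\mathcal A_L)}\ \min_{b\in\mathcal A_F}\big\{r_L(x,b)+\mu\big(r_F(x,c)-r_F(x,b)-\delta\big)\big\}.$$
Each pair $(\mu,c)$ gives a linear program. Randomized responses therefore admit an FPTAS in the same games for which Gan et al. (2025) exclude one under pure responses.

Equation (2) also shows that the robust value is stable under model error.

**Corollary 4.5** (Unknown dynamics). *In the setting of Theorem 4.1, let $0<\delta\le1$ and let $\rho_0$ be known. Suppose rewards in $[0,1]$ and next states can be sampled at any $(s,a,b)$. With probability at least $1-\beta$, an $\epsilon$-optimal robust policy can be computed in polynomial time from*
$$\widetilde O\!\left(\frac{|\mathcal S|^2|\mathcal A_L||\mathcal A_F|H^6}{\epsilon^2\delta^2}\right)$$
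*samples. The notation hides logarithms of the game size and of $1/\beta$.*

Appendix A.6 gives the proof.

**Scope of the guarantees.** The benchmark $\mathrm{OPT}_\delta$ includes every stationary policy, and hence every policy that a stationary hypergradient method could return. For $\delta>0$, the algorithm also finds $\mu\le H/\delta$ such that every follower policy satisfies
$$J_L(\hat\pi,q)\ge\mathrm{OPT}_\delta-\epsilon-\mu\big(\operatorname{Reg}(\hat\pi,q)-\delta\big).\tag{4}$$
The guarantee thus degrades linearly if $\delta$ was underestimated. Averaging (4) over episodes extends it to any learning follower whose expected average regret is at most $\delta$.

## 5 LIMITS OF TRACTABILITY

The first result shows that the two numbers in the leader's memory cannot be discarded.

**Theorem 5.1** (Memory is necessary). *Fix $\lambda\in[0,1]$, $\delta\ge0$ and $\beta\in(0,1/2)$. There is $\gamma<1$ such that, for games with $\gamma_L=\gamma_F=\gamma$ and two leader actions, it is NP-hard to distinguish the following cases:*

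1. *Some stationary policy has $(1-\gamma)R_\delta\ge1-\beta$.*
2. *Every Markov policy has $(1-\gamma)R_\delta\le\beta$.*

*In every game produced by the reduction, some policy with memory has $(1-\gamma)R_\delta\ge1-\beta$.*

The second shows that $1/\epsilon$ in Theorem 4.1 cannot be replaced by $\log(1/\epsilon)$. It adapts the knapsack reduction of Letchford & Conitzer (2010).

**Proposition 5.2** (Approximation is necessary). *Computing $\mathrm{OPT}_\delta$ to within an error given in binary is NP-hard, even for $\lambda=0$, $\delta>0$ and $\gamma_L=\gamma_F=1/2$.*

The proofs are in Appendices A.7 and A.8.

## 6 CONCLUSION

Globally robust commitment in finite Stackelberg Markov games has a fully polynomial approximation scheme. Follower randomization turns the robust value into a difference of two optimal values. Leader memory makes this pair recursive, and surplus withdrawal keeps the recursion small at every temperature and tolerance. Without memory, the same objective is inapproximable.

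**Limitations.** The algorithms are tabular, and we have not optimized their polynomial degrees. They are polynomial in the effective horizon rather than in its logarithm. The leader must observe past follower actions. Theorem 4.1 excludes $\lambda=\delta=0$, Theorem 4.4 requires $\lambda=0$, and Corollary 4.5 assumes a simulator.

## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system, and its proofs have not been independently checked. It reports no experiments. Apart from textbook facts, the proofs use only the hardness of Label Cover, which is stated in Appendix A.7.

## A PROOFS AND TECHNICAL DERIVATIONS

Throughout, we may assume that $1/\epsilon$ is an integer. Constant factors in the final error are removed by rescaling $\epsilon$.

### A.1 Proof of Proposition 4.2: Exact dual form

Fix $\pi$ and put $\phi(g)=R_g(\pi)$ for $g\ge0$. This function is nonincreasing and takes values in $[0,H]$. We first show that it is convex.

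Given $q^1$ and $q^2$, draw a private index $I\in\{1,2\}$ at time zero and follow $q^I$. Let $q(\cdot\mid h_t,a_t)$ be the resulting conditional law of $b_t$. By induction on $t$, the policy $q$ induces the same law of histories as the mixture. Its expected rewards are therefore the corresponding averages. Its entropy term is at least the average, since conditioning on $I$ cannot increase entropy. So $J_L(\pi,q)$ equals the average leader return, and $\operatorname{Reg}(\pi,q)$ is at most the average regret. This proves convexity.

Now write
$$D_\mu(\pi):=U_\mu(\pi)-V_\mu(\pi)=\inf_q\{J_L(\pi,q)+\mu\operatorname{Reg}(\pi,q)\}.\tag{5}$$
Restricting the infimum to $\operatorname{Reg}\le\delta$ gives $D_\mu-\mu\delta\le\phi(\delta)$ for all $\mu\ge0$.

Since $\delta>0$, the function $\phi$ has a subgradient $-\mu\le0$ at $\delta$:
$$\phi(g)\ge\phi(\delta)-\mu(g-\delta)\qquad(g\ge0).$$
Taking $g=0$ gives $\mu\le H/\delta$. Taking $g=\operatorname{Reg}(\pi,q)$ and using $J_L(\pi,q)\ge\phi(g)$ gives $D_\mu\ge\phi(\delta)+\mu\delta$. ∎

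**Lemma A.1** (Reduction to a fixed multiplier). *Let $\delta>0$ and $\mathcal M=\{j\epsilon/\delta:1\le j\le H/\epsilon\}$. For each $\mu\in\mathcal M$, choose $T$ with $(\mu K+H)\gamma^T\le\epsilon$. Suppose we have a number $\hat d_\mu$ and a policy $\hat\pi_\mu$ such that*

- *every policy has truncated gap at most $\hat d_\mu+\epsilon$;*
- *$\hat\pi_\mu$ has truncated gap at least $\hat d_\mu-\epsilon$.*

*If $\mu$ maximizes $\hat d_\mu-\mu\delta$, then this maximum is within $3\epsilon$ of $\mathrm{OPT}_\delta$, and*
$$R_\delta(\hat\pi_\mu)\ge D_\mu(\hat\pi_\mu)-\mu\delta\ge\mathrm{OPT}_\delta-5\epsilon.$$

*Proof.* The discarded tails of $\mu J_F^\lambda$ and $J_L$ lie in $[0,\mu K\gamma^T]$ and $[0,H\gamma^T]$. Hence the truncated gap is within $\epsilon$ of $D_\mu$. By (5), $D_\mu$ is nondecreasing in $\mu$, so rounding the maximizer in (2) up to $\mathcal M$ loses at most $\epsilon$. For the selected $\mu$, it follows that
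$$\mathrm{OPT}_\delta-3\epsilon\le\hat d_\mu-\mu\delta\le D_\mu(\hat\pi_\mu)-\mu\delta+2\epsilon\le R_\delta(\hat\pi_\mu)+2\epsilon.\qquad∎$$

Together with (5), the lemma also gives (4).

### A.2 Proof of Theorem 4.3: Surplus withdrawal

We use induction on $k$. Leaves and the case $\theta=0$ are immediate. Let $(u,v)$ be produced by inputs $(u_i,v_i)$ with gaps $d_i$ and minimal values $f_i$. Write $d=u-v$, $f=f_n$ and $c=(k-1)H$. The claim holds at the inputs with constant $c$.

**Reward and chance gates.** Apply the hypothesis to each input with the same $\theta$. The gate acts on minimal values by the same affine map as on $u$. The surplus is therefore multiplied by $1-\theta$, and the gap falls by at most $c\theta$.

**Leader gates.** Number the inputs so that $f=f_1\le f_2$, and let $w$ be the weight on input 1. Change this weight to
$$w'=\theta+(1-\theta)w.$$
Keep input 2, and apply the hypothesis to input 1 with $\theta_1=\theta/w'\le1$. Then
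$$w'(1-\theta_1)=(1-\theta)w,\qquad 1-w'=(1-\theta)(1-w),$$
so the new surplus is $(1-\theta)(u-f)$. The new gap is at least
$$w'(d_1-c\theta_1)+(1-w')d_2=(1-\theta)d+\theta d_1-c\theta\ge d-(H+c)\theta.$$

**Follower gates.** Write $m=m_\tau$, so that $f=m(f_1,f_2)$. Number the inputs so that $\beta:=d_1-d_2\ge0$. For $y\ge0$, define
$$\Psi(y)=\begin{cases}-\tau\log\big(e^{-\beta/\tau}+(1-e^{-\beta/\tau})e^{-y/\tau}\big),&\tau>0,\\ \min(y,\beta),&\tau=0.\end{cases}$$
This function is concave and nondecreasing, with $\Psi(0)=0$ and $\Psi\le H$. For all $x_1,x_2$,
$$m(x_1,x_2)-m(x_1-d_1,x_2-d_2)=d_2+\Psi\big(m(x_1,x_2)-x_2\big).\tag{6}$$
To verify this for $\tau>0$, put $p_2=e^{-(m(x_1,x_2)-x_2)/\tau}$. Both sides equal $-\tau\log\big((1-p_2)e^{-d_1/\tau}+p_2e^{-d_2/\tau}\big)$. For $\tau=0$, check the cases $x_1\ge x_2$ and $x_1<x_2$ directly.

Start from $(x_1,x_2)=(u_1,u_2)$. First lower $x_2$ continuously to $(1-\theta)u_2+\theta f_2$. Then lower $x_1$ continuously to $(1-\theta)u_1+\theta f_1$. By convexity, $m$ is at most $(1-\theta)u+\theta f$ at the end of this path. Stop at a point where it equals this value.

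Let $y=u-u_2$, and let $y'=m(x_1,x_2)-x_2$ at the stopping point. If we stop on the first leg, then $y'=m(u_1-x_2,0)\ge y$. If we stop on the second, then
$$y'=(1-\theta)y+\theta(f-f_2)\ge(1-\theta)y.$$
In both cases, monotonicity and concavity give $\Psi(y')\ge(1-\theta)\Psi(y)$.

Each $x_i$ withdraws at most a fraction $\theta$ of the surplus at input $i$. By induction, there are attainable inputs $(x_i,v_i')$ with $v_i'\le x_i-d_i+c\theta$. The function $m$ is monotone and commutes with adding a constant. By (6), the new output therefore has gap at least
$$d_2+\Psi(y')-c\theta\ge d_2+(1-\theta)\Psi(y)-c\theta\ge d-(H+c)\theta.$$
Its first coordinate is $(1-\theta)u+\theta f$, as required. ∎

### A.3 Compressed Value Sets

For $e\ge0$, write
$$(u,v)\preceq_e(u',v')\quad\Longleftrightarrow\quad u\le u'+e\ \text{ and }\ v\ge v'-e.$$
We use three properties of this relation.

- Errors add along chains.
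- It implies $u'-v'\ge u-v-2e$.
- Every gate preserves it when the same weight is used on both sides. This holds because gates act coordinatewise, are monotone, and commute with adding constants.

For sets, $X\preceq_eY$ means that each $x\in X$ satisfies $x\preceq_ey$ for some $y\in Y$. We write $X\approx_eY$ if this holds in both directions.

Set $\xi=\epsilon/(58N^2)$. A *segment at level $d$* is a set
$$\{(u,u-d):\ell\le u\le r\},\qquad \ell,r,d\in\xi\mathbb Z,\quad 0\le d\le H.$$
A *grid point* has both coordinates in $\xi\mathbb Z$. For $\tau>0$, the formula
$$m_\tau(x,y)=\max(x,y)+\tau\log(1+e^{-|x-y|/\tau})$$
allows evaluation to $j$ binary places in time polynomial in $j$ and the length of the data.

**Lemma A.2** (One gate). *Let the inputs of a gate range over finite unions of segments. In time polynomial in the length of these data and $H/\xi$, one can compute a union of segments $Y$ with the following properties.*

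1. *Every output $z$ satisfies $z\preceq_{9\xi}y$ for some $y\in Y$.*
2. *For every $y\in Y$, there are grid-point inputs, and a rational weight at a leader gate, whose output $z$ satisfies $y\preceq_{9\xi}z$. For rational $y$, they can be found in polynomial time.*

*Proof.* Treat each choice of input segments separately. Let their ranges of $u$ be $I_1,I_2$ and their levels be $d_1,d_2$. We cover the possible inputs by polynomially many rational polytopes, called *cells*. On each cell, the output gap will vary by at most $5\xi$, and the output $u$ will attain its extremes at computable points $x^-$ and $x^+$.

For a reward gate, take the single cell $I_1$. For a chance gate, take $I_1\times I_2$.

For a leader gate, take the cells $I_1\times I_2\times J$, where the intervals $J$ divide $[0,1]$ into pieces of length $\xi/H$. The gap varies by at most $\xi$ on a cell. The output $u$ is multilinear, so its extremes occur at vertices.

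For a follower gate, the gap depends only on $x=u_1-u_2$. It equals
$$\psi(x)=d_2+m_\tau(x,0)-m_\tau(x-d_1+d_2,0).$$
Since $m_\tau(\cdot,0)$ is convex with slopes in $[0,1]$, the function $\psi$ is monotone and 1-Lipschitz. Its values lie in $[0,H]$.

Start with the interval $I_1-I_2$. Evaluate $\psi$ to accuracy $\xi$ at the endpoints of each current interval. If the results differ by more than $3\xi$, split the interval at a grid point nearest its middle. The true variation on such an interval exceeds $\xi$. It therefore has an interior grid point, and at most $H/\xi$ intervals are split in each generation. The number of generations is polynomial in the length of the data. On each final interval $J$, the variation is at most $5\xi$.

The cells of the follower gate are the nonempty sets
$$\{(u_1,u_2)\in I_1\times I_2:u_1-u_2\in J\}.$$
Each is closed under coordinatewise minima and maxima. It therefore has a least element $x^-$ and a greatest element $x^+$, found by optimizing $u_1+u_2$. These give the extremes of the monotone function $m_\tau$.

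For each cell, put one segment in $Y$. Choose its endpoints within $\xi$ of the extreme output values of $u$, and its level within $\xi$ of the gap at $x^-$. Every output of the cell is then within $\xi$ in $u$, and within $6\xi$ in gap, of a point of this segment. This proves property 1.

For property 2, take $y$ on the segment. Along the line from $x^-$ to $x^+$, the output $u$ passes from its minimum to its maximum, with a Lipschitz constant of polynomial binary length. Bisection finds a rational point whose output is within $2\xi$ of $y$ in $u$, and hence within $8\xi$ in $v$. Round its inputs to grid points on their segments, keeping the weight. This changes each output coordinate by at most $\xi$. ∎

We now construct sets $\widehat Z_n$ from the leaves upward, with $\widehat Z_n=\{(0,0)\}$ at a leaf. At any other node, apply Lemma A.2 to the stored input sets and call the result $Y_n$. Put
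$$u_0=\min\{u:(u,v)\in Y_n\},\qquad o=u_0+H+2,\qquad \eta=\frac{\xi}{NH}.$$
At each level, merge overlapping segments. Then fill the hole between a segment ending at $r$ and the next segment starting at $\ell$ whenever
$$\ell-r\le\eta(\ell-o).\tag{7}$$
The resulting set is $\widehat Z_n$.

**Lemma A.3** (Accuracy and size). *At a node of height $k\ge1$, both $Y_n\approx_{10k\xi}Z_n$ and $\widehat Z_n\approx_{10k\xi}Z_n$. At each of its $H/\xi+1$ levels, $\widehat Z_n$ has at most*
$$\frac{H+2}{\xi}+2+\frac1\eta\log\Big(1+\frac{\mu K}{\xi}\Big)$$
*segments.*

*Proof.* Induction and Lemma A.2 give $Y_n\approx_eZ_n$ with $e=(10k-1)\xi\le1$. Since $Y_n\subseteq\widehat Z_n$, only the filled points need to be checked.

A point of $Y_n$ with first coordinate $u_0$ has second coordinate at most $u_0$. Some point of $Z_n$ therefore has $v\le u_0+1$. By (3),
$$0\le f_n\le u_0+1+H=o-1.\tag{8}$$

A filled point has the form $z=z^+-(\Delta,\Delta)$. Here $z^+\in Y_n$ has first coordinate $\ell$, and $0<\Delta\le\eta(\ell-o)$. Choose $(u^*,v^*)\in Z_n$ with $z^+\preceq_e(u^*,v^*)$. By (8), its surplus is at least $\ell-o$. Apply Theorem 4.3 with
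$$\theta=\frac{\Delta}{u^*-f_n}\le\eta.$$
This gives $(u',v')\in Z_n$ with $u'=u^*-\Delta$ and $v'\le v^*-\Delta+\xi$. Hence $z\preceq_{e+\xi}(u',v')$, which proves the accuracy claim.

For the size bound, fix a level. At most $(H+2)/\xi+1$ segments start in $[u_0,o]$. Let $\ell<\ell'$ be consecutive starting points above $o$. The hole before $\ell'$ was not filled, so
$$\ell-o<(1-\eta)(\ell'-o).$$
Stored first coordinates are at most $\mu K+1$, and $o\ge1$. All these distances from $o$ therefore lie in $[\xi,\mu K]$. Their geometric growth gives the bound. ∎

### A.4 Proof of Theorem 4.1: Globally robust commitment

**Positive tolerance.** Fix $\mu\in\mathcal M$, and take the least $T$ allowed by Lemma A.1. Then
$$T=O\big(H\log((\mu K+H)/\epsilon)\big).$$
The circuit and all its parameters have polynomial length. By Lemmas A.2 and A.3, all sets $Y_n$ and $\widehat Z_n$ can be computed in polynomial time.

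Choose a grid point $z_{\rm root}\in\widehat Z_{\rm root}$ with maximal gap $\hat d_\mu$. By Lemma A.3, every policy has truncated gap at most
$$\hat d_\mu+20N\xi\le\hat d_\mu+\epsilon.$$

To define the policy, pass targets down the circuit, starting from $z_{\rm root}$. Suppose node $n$ receives a grid point $z\in\widehat Z_n$. Lemma A.3 gives
$$\widehat Z_n\preceq_{10N\xi}Z_n\preceq_{10N\xi}Y_n.$$
Scanning the segments of $Y_n$ therefore finds a rational $y$ with $z\preceq_{20N\xi}y$. Property 2 of Lemma A.2 then supplies grid-point targets for the inputs, and a weight if $n$ is a leader gate. Their output $z'$ satisfies $z\preceq_{29N\xi}z'$.

Make these choices by a fixed deterministic rule. They assign a weight to every leader gate in the tree obtained by unfolding the circuit. This defines a policy $\hat\pi_\mu$ for the first $T$ rounds, after which it plays a fixed action.

By induction on height, a target $z$ at height $k$ and the true pair $z^{\rm true}$ of its subtree satisfy $z\preceq_{29Nk\xi}z^{\rm true}$. The truncated gap of $\hat\pi_\mu$ is thus at least
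$$\hat d_\mu-58N^2\xi=\hat d_\mu-\epsilon.$$
Lemma A.1 now applies.

The unfolded tree is never built. In round $t$, the leader holds the target at node $(t,s_t)$ and descends its chain of leader gates to obtain an action distribution. After observing $(a_t,b_t,s_{t+1})$, it follows the corresponding path to the next target. This proves the claims about memory and execution time.

**Zero tolerance.** Suppose $\delta=0$ and $\lambda>0$. Take the least $T_0$ with $H\gamma^{T_0}\le\epsilon$, and set
$$\delta_0=\lambda\gamma_F^{T_0}(\epsilon/H)^2.$$
This number has polynomial binary length.

Let $\operatorname{Reg}(\pi,q)\le\delta_0$. By (1) and the chain rule, the KL divergence between the laws of the first $T_0$ rounds under $q$ and $p$ is at most $(\epsilon/H)^2$. Pinsker's inequality and the tail bound give $|J_L(\pi,q)-J_L(\pi,p)|\le2\epsilon$. Equation (1) also gives $R_0(\pi)=J_L(\pi,p)$. Thus, for every $\pi$,
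$$R_0(\pi)-2\epsilon\le R_{\delta_0}(\pi)\le R_0(\pi).$$
Running the algorithm with $\delta_0$ completes the proof. ∎

### A.5 Proof of Theorem 4.4: Robust commitment with communication

Proposition 4.2 and Lemma A.1 remain valid, because a follower with perfect recall can reproduce any mixture of its policies. Fix $\mu$ and $T$ as in that lemma, and now set $\xi=\epsilon/(4T)$. We combine the dual form with the linearization and slicing of value polytopes used by Gan et al. (2023).

Let $Z_t(s)$ be the set of pairs of continuation policies starting in state $s$ at round $t$. It satisfies (3). We construct finite sets $W_t(s)$ such that
$$W_t(s)\preceq_0Z_t(s)\preceq_{e_t}\operatorname{conv}W_t(s),\qquad e_t=2\xi(T-t).\tag{9}$$
Each point of $W_t(s)$ will come with a policy witnessing the first relation. Start with $W_T(s)=\{(0,0)\}$.

**The stage program.** Consider a direct mechanism, in which the follower reports an observation $\hat o$ and receives a recommended action $c$. Use two families of nonnegative variables:

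- $x(a,c\mid o_L,\hat o)$, summing to one over $(a,c)$;
- $y(o_L,o_F,\hat o,a,c,b,s',z)$ for $z\in W_{t+1}(s')$, summing over $z$ to $x(a,c\mid o_L,\hat o)$.

Let $g_t=(\mu\gamma_F^tr_F,\ \mu\gamma_F^tr_F-\gamma_L^tr_L)$. Evaluate $g_t$ and $P$ at $(s,o_L,o_F,a,b)$, and suppress the arguments of $x$ and $y$. The vector
$$G(o_F,\hat o,c,b)=\sum_{o_L,a}\nu_s(o_L,o_F)\Big[x\,g_t+\sum_{s',z}P(s')\,y\,z\Big]\in\mathbb R^2$$
is linear in the variables. Let $Q$ be the set of $(u,v)$ for which some feasible $(x,y)$ satisfies
$$u\le\sum_{o_F,c}G_1(o_F,o_F,c,c),\qquad v\ge\sum_{o_F}\max_{\hat o}\sum_c\max_bG_2(o_F,\hat o,c,b).\tag{10}$$
With one auxiliary variable for each maximum, $Q$ is the projection of a polyhedron of polynomial size.

**Soundness.** Given a solution, play the mechanism $x$. At the start of the next round, publicly draw $z$ with probability $y/x$ and follow the policy stored for $z$. Truthful and obedient play shows that the true first coordinate is at least $u$. The second expression in (10) maximizes over all follower plans for the round, so the true second coordinate is at most $v$. Hence $Q\preceq_0Z_t(s)$.

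**Completeness.** Let a policy have pair $(u,v)$. We show that $(u-e_{t+1},v+e_{t+1})\in Q$. Since $Q$ is convex, we may condition on the opening lottery.

Choose a deterministic follower plan for this round that attains $u$. It sends a message $m^*(o_F)$ and answers signal $\sigma$ with $b^*(o_F,\sigma)$. Define a direct mechanism that, on report $\hat o$, runs the original mechanism with message $m^*(\hat o)$ and recommends $b^*(\hat o,\sigma)$. Using (9), replace each original continuation pair by a lottery over $W_{t+1}(s')$. Summing over the hidden signal $\sigma$ defines feasible variables $(x,y)$.

Truthful and obedient play reproduces the chosen plan, so the first expression in (10) is at least $u-e_{t+1}$. Any other plan in the direct mechanism can be imitated in the original one. The second expression is therefore at most $v+e_{t+1}$, as required.

**Compression.** For each $d\in\xi\mathbb Z\cap[-1,H]$, use two linear programs to find the endpoints of
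$$Q\cap\{u-v=d,\ -1\le u\le\mu K\},$$
if this set is nonempty. Round each endpoint to the grid, with $u$ downward and $v$ upward. The rounded points form $W_t(s)$. They remain in $Q$, number $O(H/\xi)$, and have polynomial binary length.

Since $e_{t+1}\le1/2$, the point $(u-e_{t+1},v+e_{t+1})$ has gap in $[-1,H]$. Raising its second coordinate by less than $\xi$ places it on one of the slices, where it is a convex combination of the endpoints. Rounding costs at most another $\xi$. This proves (9).

Finally, choose a point of maximal gap in each $W_0(s)$, and let $\hat d_\mu$ be the $\rho_0$-average of these gaps. The associated policy has gap at least $\hat d_\mu$. Every policy has gap at most $\hat d_\mu+2e_0=\hat d_\mu+\epsilon$. Lemma A.1 completes the proof. ∎

### A.6 Proof of Corollary 4.5: Unknown dynamics

Put $B=1+\log|\mathcal A_F|$ and $\kappa=\epsilon\delta/(3H^3B)$. At each triple $(s,a,b)$, take
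$$O\Big(\kappa^{-2}\big(|\mathcal S|+\log(|\mathcal S||\mathcal A_L||\mathcal A_F|/\beta)\big)\Big)$$
samples. Apply Hoeffding's inequality to the rewards and to every subset of next states. With probability at least $1-\beta$, we obtain a rational model whose rewards are accurate to $\kappa$ and whose transitions are accurate to $\kappa$ in total variation.

Under any policy pair, the laws of $(h_t,a_t)$ in the two models differ by at most $t\kappa$ in total variation. Given $(h_t,a_t)$, each player's expected payoff in that round lies in $[0,B]$, including the entropy term. Each return therefore changes by at most
$$\sum_{t\ge0}\gamma^t(t+1)\kappa B\le\kappa BH^2.$$
By (2), $R_\delta(\pi)$ changes by at most $(2H/\delta+1)\kappa BH^2\le\epsilon$, uniformly in $\pi$. Theorem 4.1 applied to the estimated model yields a $3\epsilon$-optimal policy in the true one. ∎

### A.7 Proof of Theorem 5.1: Memory is necessary

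A Label Cover instance is a bipartite graph with a nonempty relation $C_e\subseteq\Sigma^2$ on each edge. For every constant $\kappa>0$, there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish two cases (Arora et al., 1998; Raz, 1998). In the first, some labeling of the vertices satisfies all edges. In the second, no labeling satisfies more than a fraction $\kappa$ of them.

Choose a rational $\kappa\in(0,\beta/3]$. Then choose a rational $\gamma\in[1-\kappa,1)$ such that $\Gamma=\gamma/(1-\gamma)$ satisfies
$$4(\delta+2\lambda\log|\Sigma|)\le\Gamma\kappa^2.$$

**The game.** The leader's actions are $\{0,1\}$, and the follower's actions are $\Sigma^2$. The initial state is a uniformly random edge $e=(i,j)$. Follower action $(k,l)$ leads to each of the states $(i,k)$ and $(j,l)$ with probability $\kappa/2$. Otherwise it leads to an absorbing state, which is *good* if $(k,l)\in C_e$ and *bad* if not.

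The good state pays the leader $1$ per round. The bad state pays the follower $\kappa/(4(1-\kappa))$ per round. At a state $(i,k)$, leader action $a$ pays the follower $a$ in that round and, through an absorbing state, in every later round. All other rewards are zero, and all other actions have no effect.

Fix a Markov policy, and let $x_{ik}$ be its probability of action $1$ at $(i,k)$ in round 1. Up to a common constant, the follower's soft action values at $e$ are
$$\Gamma\kappa\Big[\frac{x_{ik}+x_{jl}}2+\frac14\mathbf 1\{(k,l)\notin C_e\}\Big].\tag{11}$$
Call an initial action *poor* if its bracket is at least $1/4$ below the largest one. The entropy bonus in round 0 is at most $2\lambda\log|\Sigma|$, so
$$\operatorname{Reg}\ge\frac{\Gamma\kappa}{4}\Pr(\text{poor})-2\lambda\log|\Sigma|.$$
Every $\delta$-optimal follower therefore has $\Pr(\text{poor})\le\kappa$.

**Satisfiable instances.** Let $x$ be the indicator of a satisfying labeling. At every edge, the labeled pair has bracket $1$, and every other pair has bracket at most $3/4$. Hence
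$$(1-\gamma)R_\delta\ge\gamma(1-\kappa)^2\ge1-\beta.$$

**Far from satisfiable instances.** Given any $x$, label each vertex $i$ by a maximizer of $x_{ik}$. On an edge violated by this labeling, every pair in $C_e$ is poor. The follower thus chooses a pair in $C_e$ with probability at most $2\kappa$, and $(1-\gamma)R_\delta\le\beta$.

**Policies with memory.** In either case, the leader can remember $e$ and fix some $(k,l)\in C_e$. It then plays $1$ exactly at $(i,k)$ and $(j,l)$. The calculation for satisfiable instances applies unchanged. ∎

### A.8 Proof of Proposition 5.2: Approximation is necessary

Given positive integers $w_1,\ldots,w_n$, $c_1,\ldots,c_n$ and $B\le\sum_iw_i$, it is NP-hard to compute
$$\mathrm{KP}=\max\Big\{\sum_{i\notin S}c_i:\sum_{i\in S}w_i\ge B\Big\}.$$
Let $M=1+\sum_i(w_i+c_i)$. We list payoffs as (leader, follower). They are divided by $M$ and paid in round 2, through waiting states where necessary. Below, returns, $\delta$ and errors are all measured in units of $1/(4M)$.

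- In round 0, the follower either quits for $(0,\,1+(B-\tfrac12)/n)$ or continues to a uniformly random item $i$.
- In round 1, at item $i$, it either accepts $(c_i,1)$ or passes.
- In round 2, after a pass, the leader chooses between $(0,0)$ and $(0,1+w_i)$.

At the initial state and at the item states, the leader's only alternative to letting play continue is to end the game with zero payoffs.

For any leader policy, let $S$ be the set of items at which passing is worth at least $1$ to the follower. Some best response passes exactly on $S$. Continuing is worth at most $1+\sum_{i\in S}w_i/n$, so this response quits if $\sum_{i\in S}w_i<B$. Hence $\mathrm{OPT}_\delta\le\mathrm{KP}/n$.

Conversely, take an optimal set $S$. Let the leader always continue, and reward a pass exactly on $S$. Each suboptimal follower decision then costs at least $1/(2n)$. A $\delta$-optimal follower therefore makes such a decision with probability at most $2n\delta$. With $\delta=1/(8n^2M)$,
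$$\frac{\mathrm{KP}}n-\frac1{4n}\le\mathrm{OPT}_\delta\le\frac{\mathrm{KP}}n.$$
An approximation to within $1/(4n)$ determines the integer $\mathrm{KP}$. ∎
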